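\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[margin=1.0in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem*{cor}{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Sine}{\mathrm{Sine}}
\newcommand{\per}{\mathrm{per}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\ep}{\varepsilon}

\title{Bulk Universality for Constellation Ensembles and\\ Interpolation Between Sine Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the bulk scaling limits of homogeneous constellation ensembles, linear or circular, for any number of lines, any positive charges, and any inverse temperature. At a fixed point where the confining potential is locally $C^2$ and the limiting density is positive, all correlation functions converge locally uniformly, provided the distances between the lines converge both macroscopically and in units of the mean spacing. The limit does not depend on the potential. For $K\geq2$ unit charges at inverse temperature one, we obtain a continuous path of distinct point processes from $\Sine_{K^2}$ to $\Sine_K$. Each intermediate process has the repulsion exponent of $\beta=K$ and the leading number variance of $\beta=K^2$. The proof uses a convexity property of the interaction between constellations, and it applies to a general class of convex interactions which are comparable to the logarithm at every scale.
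\end{abstract}

\section{Introduction}
\label{sec:intro}

Attach $K$ positive point charges to a vertical rod, and let $M$ copies of the rod slide along the real axis in a confining potential. The charges move on $K$ parallel lines and repel one another logarithmically. Wolff \cite{Wo} calls such a rod a \emph{constellation}, and he calls the system in thermal equilibrium a Homogeneous Constellation Ensemble. For integer charges at inverse temperature one, he expresses its partition function as a Hyperpfaffian. He also observes that for unit charges and fixed $M$, the ensemble becomes a $\beta$-ensemble with $\beta=K^2$ when the lines merge, and one with $\beta=K$ when they move far apart.

The purpose of Pfaffian formulas in random matrix theory is to reach the correlation functions of large systems. We therefore ask what becomes of this interpolation as $M\to\infty$. Take unit charges on lines a distance $h=h_M$ apart, where $h_M$ converges, and scale the system so that neighboring rods are at distance $1/(M\rho)$ near a bulk point. We will prove that there are three regimes:
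\begin{enumerate}
\item \emph{The merged regime}, in which $Mh\to0$. The local limit is $\Sine_{K^2}$.
\item \emph{The critical regime}, in which $M\rho h\to\tau\in(0,\infty)$. The local limit depends only on $K$ and $\tau$. Its pair correlation vanishes like $|x|^K$ at the origin, and its number variance on $[0,s]$ is asymptotic to $\frac{2}{\pi^2K^2}\log s$. For $K\geq2$, it is not a $\Sine_\beta$ process for any $\beta$.
\item \emph{The separated regime}, in which $Mh\to\infty$. The local limit is $\Sine_K$. This holds even if $h\to0$, when the global density is that of the $\beta=K^2$ ensemble.
\end{enumerate}

The interaction of two charges on different lines is not a convex function of their horizontal distance. Our starting point is that the interaction of two whole constellations is convex, with second derivative comparable to $x^{-2}$ uniformly in the positions of the lines (Lemma \ref{lem:convex}). We then work with general interactions of this kind, which may depend on $M$ and need not be close to any multiple of the logarithm.

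The results are stated in Section \ref{sec:results}. In Section \ref{sec:local}, we prove a local law down to the scale of the spacing. In Section \ref{sec:limit}, we show that all limit points are Gibbs states. Sections \ref{sec:rigid} and \ref{sec:unique} show that the Gibbs state is unique, and Section \ref{sec:fluct} computes its fluctuations. In Section \ref{sec:circ}, we return to partition functions.

\subsection{Historical context}

The process $\Sine_\beta$, which we normalize to have intensity one, was constructed by Valk\'o and Vir\'ag \cite{VV} as the bulk limit of the Gaussian $\beta$-ensemble. It is also the limit of the circular $\beta$-ensemble \cite{KS,Na}. Its universality with respect to the potential was proved by Bourgade, Erd\H{o}s, and Yau \cite{BEY}, and by other methods in \cite{BFG,Shc}. G\"otze and Venker \cite{GV,Ve} added a fixed smooth function to the logarithmic interaction. For sufficiently convex potentials, they found that the bulk statistics are still those of the $\beta$-ensemble with the same repulsion exponent. The list above locates the scale at which this principle stops applying to constellations.

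On the algebraic side, Hyperpfaffian partition functions for square $\beta$ are due to Luque and Thibon \cite{LT} and Sinclair \cite{Si}. Sinclair and Wells \cite{SW} give Hyperpfaffian correlation functions at finite $M$ for even square $\beta$. As described in \cite{Wo}, Shum \cite{Shum} showed that constellations of two unit charges form Pfaffian point processes, with kernels that interpolate between $\beta=2$ and $\beta=4$. We know of no earlier local limit theorem for constellations on $K\geq3$ distinct lines.

\subsection{The Gibbsian approach}

Dereudre, Hardy, Lebl\'e, and Ma\"ida \cite{DHLM} showed that $\Sine_\beta$ is an infinite-volume Gibbs state. Erbar, Huesmann, and Lebl\'e \cite{EHL} used convexity to show that it is the only minimizer of a free energy. Assiotis \cite{As} proved uniqueness among stationary Gibbs states of finite energy. Chabredier and Lebl\'e \cite{CL} combined Peilen's local law \cite{Pe} with stationarity and uniqueness of Gibbs states to reprove convergence to $\Sine_\beta$. These works concern the pure logarithm. For the circular Riesz gas, a limit was constructed by Boursier \cite{Bo}.

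We follow the overall plan of \cite{CL}, and our uniqueness step is close to \cite{As}. However, our interactions are not scale invariant, and there is no solvable model to compare with. The local law and the rigidity estimate are therefore proved from the beginning. Other borrowed techniques are credited where they appear.

\subsection{The constellation setup}

Fix $\beta>0$ and real charges $L_1,\dots,L_K>0$, and let $\vec y\in\R^K$. The constellation at $x\in\R$ has charge $L_k$ at $x+iy_k$. Two constellations at distance $x$ interact through
\[
W_{\vec y}(x)=-\beta\sum_{j,k=1}^KL_jL_k\log|x+i(y_j-y_k)|.
\]
The energy within a constellation does not depend on its position. So the linear ensemble has density on $\R^M$ proportional to
\begin{equation}\label{eq:density}
\exp\Big(-\sum_{n<m}W_M(x_m-x_n)-M\sum_{m=1}^MU(x_m)\Big)
\end{equation}
with $W_M=W_{\vec y}$, where $\vec y$ may depend on $M$. As usual, the potential carries a factor $M$ so that the system stays bounded. In the circular ensemble, the $x_m$ are angles and the charges sit at $e^{y_k+ix_m}$. Thus $y_k$ is the logarithm of a radius. We write
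\[
\beta_-=\beta\sum_kL_k^2,\qquad \beta_+=\beta\Big(\sum_kL_k\Big)^2.
\]

\section{Preliminary definitions}
\label{sec:prelim}

We identify a point configuration $X$ with its counting measure. The letter $I$ always denotes an interval, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. We write $\hat f(\omega)=\int e^{-i\omega x}f(x)\,dx$ and $f_R(x)=f(x/R)$. The space of real Schwartz functions is $\cS$, and $\cS_0$ consists of those with $\hat f\in C_c^\infty(\R\setminus\{0\})$. We fix an even smooth cutoff $\chi$ which equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

\subsection{Admissible interactions}

Fix positive constants $\lambda,\Lambda_0,\Lambda_1,\dots$. Let $\cW$ be the set of even smooth functions $W$ on $\R\setminus\{0\}$ such that $W'(x)\to0$ as $x\to\infty$ and the function $b(x)=x^2W''(x)$ satisfies
\[
b\geq\lambda,\qquad |(x\partial_x)^kb|\leq\Lambda_k\quad(k\geq0).
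\]
We call these interactions \emph{admissible}. They are taken modulo additive constants, with $W(1)=0$ unless stated otherwise. For $W=-\beta\log|x|$ we have $b=\beta$, so $b(x)$ plays the role of $\beta$ at distance $x$.

The set $\cW$ is convex and invariant under dilations of $x$. It is compact for locally uniform convergence on $\R\setminus\{0\}$, and this convergence carries over to all derivatives. Each $W\in\cW$ satisfies
\begin{equation}\label{eq:basic}
\lambda\leq-xW'(x)\leq\Lambda_0,\qquad |W^{(k)}(x)|\leq C_k|x|^{-k}\ \ (k\geq1),\qquad |W(ax)-W(x)|\leq\Lambda_0|\log a|.
\end{equation}
Convolution with $W'$ is understood as a principal value. An integration by parts gives
\begin{equation}\label{eq:symbol}
\widehat{W'}(\omega)=i\pi\,\sgn(\omega)B(\omega),\qquad B(\omega)=\frac1\pi\int_\R\frac{1-\cos u}{u^2}\,b(u/\omega)\,du.
\end{equation}
Since $B$ is an average of dilations of $b(1/\omega)$, we have $B\geq\lambda$ and $|(\omega\partial_\omega)^kB|\leq\Lambda_k$.

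Let $\nu$ be the difference of two positive measures on $[-r,r]$ with equal mass and finite energy, and put $D(x)=\nu((-\infty,x])$. Then
\begin{equation}\label{eq:energy}
\iint W(x-y)\,d\nu\,d\nu=\int_0^\infty W''(s)\int_\R\big(D(x+s)-D(x)\big)^2dx\,ds\geq\frac\lambda r\int_\R D^2.
\end{equation}
Indeed, the inner integral is $\iint(s-|x-y|)_+\,d\nu\,d\nu$, and $\int_0^T(s-|u|)_+W''(s)\,ds=W(u)-W(T)+(T-|u|)W'(T)$. Constants integrate to zero against $\nu$, so the equality follows as $T\to\infty$. For the inequality, keep only $s>2r$.

On the circle, we use the periodic interaction
\[
W^{\per}(x)=W(x)+\sum_{n\geq1}\big(W(2\pi n+x)+W(2\pi n-x)-2W(2\pi n)\big).
\]
By the product formula for the sine, $W_{\vec y}^{\per}(x)=-\beta\sum_{j,k}L_jL_k\log|e^{y_j+ix}-e^{y_k}|$ up to a constant. This is the interaction of the circular constellation ensemble.

\subsection{Convexity of constellations}

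\begin{lem}\label{lem:convex}
The interactions $W_{\vec y}$ are admissible, with constants independent of $\vec y\in\R^K$. One may take $\lambda=\beta_-^2/(4\beta_+)$.
\end{lem}

\begin{proof}
Put $a_{jk}=(y_j-y_k)/x$ and $z_{jk}=(1+ia_{jk})^{-1}$, so that $b(x)=\beta\sum_{j,k}L_jL_kz_{jk}^2$. The upper bounds follow from $|z_{jk}|\leq1$ and $x\partial_xz_{jk}=z_{jk}(1-z_{jk})$. For the lower bound, let
\[
\Phi(t)=\beta\Big|\sum_kL_ke^{-ity_k/x}\Big|^2\in[0,\beta_+].
\]
Expanding the square gives
\[
b(x)=\int_0^\infty te^{-t}\Phi(t)\,dt,\qquad \int_0^\infty e^{-t}\Phi(t)\,dt=\beta\sum_{j,k}\frac{L_jL_k}{1+a_{jk}^2}\geq\beta_-.
\]
Restricting the first integral to $t\geq t_0$, we get $b(x)\geq t_0(\beta_--t_0\beta_+)$. Take $t_0=\beta_-/(2\beta_+)$.
\end{proof}

A \emph{shape} is an array $d=(d_{jk})\in[0,\infty]^{K\times K}$ which is a limit of arrays of the form $(|y_j-y_k|)$. Its interaction is
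\[
W_d(x)=-\frac\beta2\sum_{d_{jk}<\infty}L_jL_k\log\frac{x^2+d_{jk}^2}{1+d_{jk}^2}.
\]
This depends continuously on $d$, so it is admissible by Lemma \ref{lem:convex}.

\subsection{Ensembles and bulk points}
\label{ssec:ens}

Let $W_M\in\cW$ converge to $W_*$. The linear ensemble is \eqref{eq:density}, where $U$ is continuous and $U(x)/\log|x|\to\infty$ as $|x|\to\infty$. The circular ensemble is \eqref{eq:density} with $W_M^{\per}$ in place of $W_M$, where $U$ is continuous on $\R/2\pi\Z$. The \emph{equilibrium measure} $\mu_*$ is the probability measure which minimizes
\[
\cI_*(\mu)=\frac12\iint\big(W_*(x-y)+U(x)+U(y)\big)\,d\mu\,d\mu,
\]
with $W_*^{\per}$ on the circle. As for the logarithm, a minimizer exists, has compact support, and has no atoms. It is unique by strict convexity. On the line this follows from \eqref{eq:energy}, and on the circle from the positivity of the Fourier coefficients $\pi B(n)/|n|$, $n\ne0$, of $W_*^{\per}$.

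We call $E$ a \emph{bulk point} if $U$ is $C^2$ near $E$ and the distribution function of $\mu_*$ has a derivative $\rho\in(0,\infty)$ at $E$. No convexity of $U$ is assumed, and the support of $\mu_*$ may be disconnected. The local configuration at $E$ is
\[
X_M=\sum_{m=1}^M\delta_{M\rho(x_m-E)},
\]
where angles are taken in $[E-\pi,E+\pi)$. Its $n^{\rm th}$ correlation function is $R_n^M$. On the circle with $U=0$, every point is a bulk point with $\rho=1/(2\pi)$.

\subsection{Gibbs states}

Given a field $Q$ on an interval, the \emph{Gibbs law} of $N$ points $x_1<\dots<x_N$ in that interval has density proportional to $e^{-H}$, where
\begin{equation}\label{eq:H}
H(\vec x)=\sum_{i<j}W(x_j-x_i)+\sum_iQ(x_i).
\end{equation}
A \emph{Gibbs state} for $W\in\cW$ is the law of a simple point process $X$ on $\R$ with the following properties.
\begin{enumerate}
\item[(G1)] For some $\gamma<1$ and every $p<\infty$, we have $\big\|\sup_{I\subset[-s,s]}|X(I)-|I||\,\big\|_p\leq C_ps^\gamma$ for $s\geq1$.
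\item[(G2)] For each $r\geq1$, given $X([-r,r])$ and the points outside $[-r,r]$, the points inside have the Gibbs law with
\[
Q(x)=\lim_{s\to\infty}\sum_{y\in X,\ r<|y|\leq s}\big(W(x-y)-W(y)\big).
\]
\end{enumerate}
By (G1) and Borel--Cantelli, the supremum in (G1) is almost surely $O(s^{\gamma'})$ for some $\gamma'<1$. Since $W'$ is odd, summation by parts shows that the limit in (G2) exists together with its derivatives.

\section{Statement of results}
\label{sec:results}

\begin{thm}[The Limiting Processes]\label{thm:gibbs}
Every $W\in\cW$ has exactly one Gibbs state, which we denote by $\Sine[W]$. It is stationary with intensity one. The map $W\mapsto\Sine[W]$ is injective on $\cW$. It is continuous, both in law and for locally uniform convergence of the correlation functions $R_n^W$. Moreover, $\Sine[-\beta\log|x|]=\Sine_\beta$.
\end{thm}

\begin{thm}[Bulk Universality]\label{thm:univ}
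Consider a linear or circular ensemble as in Section \ref{ssec:ens}, and let $E$ be a bulk point. Suppose $W_M(\,\cdot\,/(M\rho))\to W$ in $\cW$. Then $X_M$ converges in law to $\Sine[W]$, and $R_n^M\to R_n^W$ locally uniformly on $\R^n$ for every $n$.
\end{thm}

\begin{thm}[Repulsion and Fluctuations]\label{thm:two}
Let $W\in\cW$, and let $X$ have law $\Sine[W]$.
\begin{enumerate}
\item We have $R_n^W(\vec t\,)=G_n(\vec t\,)\prod_{i<j}e^{-W(t_j-t_i)}$, where $G_n$ is continuous and strictly positive on $\R^n$.
\item Suppose $x^2W''(x)\to b_\infty$ as $x\to\infty$. Then
\[
\operatorname{Var}X([0,s])\sim\frac{2}{\pi^2b_\infty}\log s\qquad(s\to\infty).
\]
For $g\in\cS$, the variable $\sum_{x\in X}g(x/R)-R\int g$ converges in law, as $R\to\infty$, to a centered Gaussian of variance
\[
\sigma^2(g)=\frac1{2\pi^2b_\infty}\int_\R|\omega|\,|\hat g(\omega)|^2\,d\omega.
\]
\end{enumerate}
\end{thm}

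With Lemma \ref{lem:convex}, these theorems specialize as follows.

\begin{cor}[Constellation Crossover]
Consider a linear or circular Homogeneous Constellation Ensemble with $U$ as in Section \ref{ssec:ens}. Suppose $\vec y=\vec y^{\,(M)}$ converges in $\R^K$, that $E$ is a bulk point, and that $M\rho|y_j-y_k|\to d_{jk}\in[0,\infty]$ for all $j,k$. Then $X_M$ converges to $\Sine[W_d]$, with locally uniform convergence of all correlation functions. The limit is continuous in $d$.
\begin{enumerate}
\item If all $d_{jk}=0$, the limit is $\Sine_{\beta_+}$.
\item If $d_{jk}=\infty$ for all $j\neq k$, the limit is $\Sine_{\beta_-}$.
\item If $0<d_{jk}<\infty$ for all $j\neq k$, the limit has $R_2(0,x)\sim c|x|^{\beta_-}$ as $x\to0$, with $c>0$, and its number variance is asymptotic to $\frac2{\pi^2\beta_+}\log s$.
\end{enumerate}
\end{cor}

The three regimes of Section \ref{sec:intro} correspond to $\beta=L_k=1$ and $d_{jk}=\tau|j-k|$. For $K\geq2$, the poles of $W_d''$ determine $\tau$. Hence different values of $\tau$ give different processes.

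We do not obtain closed formulas for $R_n^W$ or rates of convergence. Nor do we treat the spectral edge or the multicomponent ensembles of \cite{Wo}.

\section{The local law}
\label{sec:local}

In this section and the next, we assume the hypotheses of Theorem \ref{thm:univ}. The number $M$ is large, and it may run along a subsequence. Constants do not depend on $M$.

\subsection{The macroscopic scale}

\begin{lem}\label{lem:macro}
There is a sequence $\ep_M\to0$, with $\ep_M\geq1/\log M$, such that with probability at least $1-e^{-M^{3/2}}$,
\[
\sup_I\big|\#\{m:x_m\in I\}-M\mu_*(I)\big|\leq\ep_MM.
\]
\end{lem}

\begin{proof}
This is the usual large deviation upper bound \cite[Section 2.6]{AGZ}. We check that the dependence of $W_M$ on $M$ does no harm. Put $k_M(x,y)=W_M(x-y)+U(x)+U(y)$, with $W_M^{\per}$ on the circle. By \eqref{eq:basic}, $k_M$ tends to $+\infty$ at infinity and at the diagonal, uniformly in $M$. So for each $T$, the functions $\min(k_M,T)$ converge uniformly to the bounded continuous function $\min(k_*,T)$. If $\nu$ is the empirical probability measure, the energy in \eqref{eq:density} is at least
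\[
\frac{M^2}2\iint\min(k_M,T)\,d\nu\,d\nu-\frac{MT}2+\sum_mU(x_m).
\]
Jensen's inequality, applied to independent samples from a mollification of $\mu_*$, bounds the partition function below by $\exp(-M^2(\cI_*(\mu_*)+o(1)))$. Here we use that mollification does not increase the interaction energy, by convexity. Take $T$ large. By tightness and uniqueness of the minimizer, $\nu$ lies outside a given weak neighborhood of $\mu_*$ with probability at most $e^{-cM^2}$. Since $\mu_*$ has no atoms, weak closeness implies closeness on all intervals. Now let the neighborhood shrink slowly.
\end{proof}

\subsection{Microscopic coordinates}

For the rest of this section, write $X=X_M$, and let $W$ denote the rescaled interaction $W_M(\,\cdot\,/(M\rho))$. For $s\leq cM$, the points in $[-s,s]$, given the others, have the Gibbs law with
\begin{equation}\label{eq:force}
Q'(x)=F_s(x):=V'(x)+\sum_{y\in X,\ |y|>s}W'(x-y),\qquad |V'|\leq C,\quad |V''|\leq C/M\ \text{ on }[-cM,cM].
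\end{equation}
On the line, $V(x)=MU(E+x/(M\rho))$.

The circle has the same description. The function $w=W_M^{\per}-W_M$ is even and smooth on $[-4,4]$, with $w(0)=0$ and uniformly bounded derivatives. For a small fixed $\ep$, replace $W_M$ by $W_M+\chi(\cdot/\ep)w$. This changes $b$ by $O(\ep^2)$, so it preserves admissibility with different constants. It does not change the rescaled limit. The remainder $(1-\chi(\cdot/\ep))w$ is absorbed into $V$. Then $V$ depends only on points outside $[-cM,cM]$, and it satisfies \eqref{eq:force}.

\subsection{Regularity of equilibrium densities}

\begin{lem}\label{lem:reg}
Let $W\in\cW$, and let $\mu$ be a positive measure on $[-1,1]$ with mass at most $5$. Suppose $u=W*\mu$ satisfies $|u''|\leq C_1$ on $(-\frac34,\frac34)$ as a distribution. Then $\mu$ has a density on $[-\frac12,\frac12]$ whose $C^{1/2}$ norm is bounded in terms of $C_1$ and $\cW$.
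\end{lem}

\begin{proof}
Let $T$ be the Fourier multiplier $|\omega|/(\pi B(\omega))$. The $k^{\rm th}$ derivative of this symbol is $O(|\omega|^{1-k})$. Thus $T$ maps $H^2$ to $H^1$. A dyadic decomposition in $\omega$ shows that its kernel is smooth away from $0$, with $k^{\rm th}$ derivative $O(|x|^{-2-k})$.

For $\phi\in C_c^\infty$, the function $T\phi$ is $O(x^{-2})$ and has integral zero, so $W*T\phi$ vanishes at infinity. Its derivative is $\phi'$ by \eqref{eq:symbol}. Hence $W*T\phi=\phi$ and $\int\phi\,d\mu=\int u\,T\phi$, that is, $\mu=Tu$.

Choose a smooth $\zeta$ which is supported in $(-\frac34,\frac34)$ and equals $1$ on $[-\frac23,\frac23]$. We have $\int|u|/(1+x^2)\leq C$, and so $\zeta u$ is bounded in $H^2$. Therefore $T(\zeta u)$ is bounded in $H^1\subset C^{1/2}$. The kernel estimates bound $T((1-\zeta)u)$ in $C^1$ near $[-\frac12,\frac12]$.
\end{proof}

\subsection{From one scale to the next}

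We now condition on the exterior of successively smaller intervals. Conditioned log-gases are used in this way in \cite{BEY}, and the energy comparison in Step 2 below is in the spirit of \cite{MM}.

Fix $A\geq5$. Say that $X$ is \emph{$(r,\delta,a)$-flat} if $\frac12\leq a\leq2$ and
\[
|X(I)-a|I||\leq\delta r\quad\text{for }I\subset[-2r,2r],\qquad X([-t,t])\leq At\quad\text{for }t\geq r.
\]

\begin{lem}\label{lem:step}
There are positive constants $C,c_*,\delta_*,r_*$ with the following property. Let $r_*\leq r\leq c_*M$ and $\delta\leq\delta_*$. Outside an event of probability at most $\exp(-r^{1.1}/4)$, if $X$ is $(r,\delta,a)$-flat, then there is $a'$ with $|a'-a|\leq C(\delta+r^{-0.3})^{1/3}$ such that for all $s\in[r^{0.9},2r^{0.95}]$,
\[
\sup_{I\subset[-s,s]}|X(I)-a'|I||\leq Csr^{-1/40},\qquad |F_s(0)|\leq Cr^{-1/40}.
\]
In addition, $X([-t,t])\leq At$ for all $t\geq r^{0.9}$.
\end{lem}

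\begin{proof}
\emph{Step 1: the configuration nearly minimizes the energy.} Condition on the points outside $[-r,r]$. Flatness implies $N:=X([-r,r])\leq5r$ and $X((r,2r])\geq r/4$, and both conditions are determined by the exterior. When they hold,
\[
Q''\geq\lambda/(36r)-C/M>0\quad\text{on }[-r,r],
\]
so the energy \eqref{eq:H} is convex on the ordered simplex. Let $\vec x_*$ be a minimizer and $H_*$ the minimum. Then $H(\frac{\vec x+\vec x_*}2)-H_*\leq\frac12(H(\vec x)-H_*)$. A change of variables gives
\[
\int e^{-(H-H_*)/2}\leq2^N\int e^{-(H-H_*)}.
\]
By Markov's inequality, $H\leq H_*+r^{1.1}$ except with probability $2^Ne^{-r^{1.1}/2}\leq e^{-r^{1.1}/4}$. The rest of the proof is deterministic. We assume that $X$ is flat and that its interior points $\vec x$ satisfy this energy bound.

\emph{Step 2: comparison with a continuous minimizer.} Add constants so that $W(2r)=0$ and $\min_{[-r,r]}Q=0$. Let $\mu$ minimize
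\[
\cI(\mu)=\frac12\iint W(x-y)\,d\mu\,d\mu+\int Q\,d\mu
\]
among positive measures of mass $N$ on $[-r,r]$. Since $W\geq0$ on $[-2r,2r]$, sampling $N$ independent points from $\mu/N$ shows that $H_*\leq\cI(\mu)$.

Move every $x_i$ halfway toward the minimum point of $Q$. This raises the pair energy by at most $CN^2$, and it at least halves $\sum Q(x_i)$. Near-minimality therefore gives $\sum Q(x_i)\leq Cr^2$. By convexity, $Q\leq Cr^2$ on $[x_1,x_N]$, which contains $[0,1]$.

Put $t=r^{-3}$, and let $z_i$ be uniform on $[\frac{i-1}N,\frac iN]$. Let $\tilde X$ be the sum of the laws of the points $(1-t)x_i+tz_i$. These points are at mutual distances at least $(1-t)|x_i-x_j|$, and each law has self-energy $O(\log r)$. By \eqref{eq:basic} and convexity of $Q$,
\[
\cI(\tilde X)\leq H(\vec x)+Cr\log r\leq\cI(\mu)+Cr^{1.1}.
\]
The first variation of $\cI$ at $\mu$ in the direction $\tilde X-\mu$ is nonnegative. So $\tilde X-\mu$ has energy at most $Cr^{1.1}$. Let $D$ be the distribution function of $X|_{[-r,r]}-\mu$. It differs from that of $\tilde X-\mu$ by a function of squared $L^2$ norm at most $2N^2tr=O(1)$. Now \eqref{eq:energy} gives
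\begin{equation}\label{eq:L2}
\int D^2\leq Cr^{2.1}.
\end{equation}

\emph{Step 3: the minimizer is regular.} Put $\Phi=W*\mu+Q$. The Euler--Lagrange conditions give a constant $c_0$ such that $\Phi\geq c_0$ Lebesgue-almost everywhere on $[-r,r]$ and $\Phi=c_0$ $\mu$-almost everywhere. By lower semicontinuity, $\Phi\leq c_0$ on the support of $\mu$. On a gap between two points of the support, $\Phi$ would be strictly convex. Its limits at both ends would be at most $c_0$, by monotone convergence. This contradicts $\Phi\geq c_0$, so the support is an interval.

If $\mu([-r,-\frac34r])=0$, then flatness gives $D\geq r/20$ on $[-\frac78r,-\frac34r]$, contradicting \eqref{eq:L2}. The same argument applies on the right. Thus the support contains $[-\frac34r,\frac34r]$, and $W*\mu=c_0-Q$ almost everywhere there. On this interval, $|Q''|\leq C/r$ by the second flatness condition. Dividing lengths and masses by $r$, we can apply Lemma \ref{lem:reg}. It shows that $\mu$ has a density $\varrho$ on $[-r/2,r/2]$ with
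\begin{equation}\label{eq:holder}
\varrho\leq C,\qquad |\varrho(x)-a'|\leq C(|x|/r)^{1/2},\qquad a':=\varrho(0).
\end{equation}

\emph{Step 4: the estimates.} By \eqref{eq:holder}, $D(x)+Cx$ is increasing on $[-r/2,r/2]$. Suppose $|D(x)|=v$ at a point with $|x|\leq r/4$. Since $v\leq5r$, we get $|D|\geq v/2$ on an interval of length $cv$. So \eqref{eq:L2} gives $v\leq Cr^{0.7}$. Hence, for $s\leq r/4$ and $I\subset[-s,s]$,
\begin{equation}\label{eq:count}
|X(I)-a'|I||\leq Cs(s/r)^{1/2}+Cr^{0.7}.
\end{equation}
This proves the stated counting estimate. Comparing \eqref{eq:count} with flatness on $[0,(\delta+r^{-0.3})^{2/3}r]$ gives the bound on $a'-a$. We also get $X([-t,t])\leq5t$ for $r^{0.9}\leq t\leq r$, from flatness if $t\geq\delta r$ and from \eqref{eq:count} otherwise.

Finally, the equation $\Phi'(0)=0$ can be rewritten as
\[
F_s(0)=-\,\mathrm{p.v.}\!\int_{-s}^sW'(-y)\varrho(y)\,dy+\int_{s<|y|\leq r}W'(-y)\,d(X-\mu)(y).
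\]
Since $W'$ is odd, \eqref{eq:holder} bounds the first term by $C(s/r)^{1/2}$. Integration by parts and \eqref{eq:L2} bound the second by $Cr^{0.7}s^{-1}+Cr^{1.05}s^{-3/2}$. Both are $O(r^{-1/40})$ in the stated range of $s$.
\end{proof}

\begin{lem}[Local Law]\label{lem:local}
There is a sequence $\eta_M\to0$ such that for each $1\leq s\leq M^{0.94}$, with probability at least $1-C\exp(-s^{1.1})$,
\[
\sup_{I\subset[-s,s]}|X(I)-|I||\leq\eta_Ms+Cs^{149/150},\qquad |F_s(x)|\leq C\Big(s^{-1/40}+\frac{|x|}s\Big)\quad(|x|\leq s/2).
\]
\end{lem}

\begin{proof}
Let $r_0=\sqrt{\ep_M}\,M$. Since $E$ is a bulk point, $\mu_*([E-t,E+t])\leq Ct$ for all $t>0$. On the event of Lemma \ref{lem:macro}, $X$ is therefore $(r_0,\delta_0,1)$-flat, for a fixed $A$ and a deterministic $\delta_0=o(1)$.

Put $r_{j+1}=r_j^{0.95}$, and put $\delta_j=r_j^{-1/50}$ for $j\geq1$. While $r_j$ exceeds a large constant, Lemma \ref{lem:step} passes from $(r_j,\delta_j,a_j)$-flatness to $(r_{j+1},\delta_{j+1},a_{j+1})$-flatness. The densities stay in $[\frac12,2]$, because summing their increments gives
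\[
|a_{j+1}-1|\leq o(1)+Cr_j^{-1/150}.
\]
We may assume that $s$ is large. Choose $k\geq0$ with $r_{k+2}\leq s\leq r_{k+1}$, so that $r_k^{0.9}\leq s\leq r_k^{0.95}$. The exceptional events up to step $k$ have total probability at most
\[
e^{-M^{3/2}}+\sum_{j\leq k}e^{-r_j^{1.1}/4}\leq Ce^{-s^{1.1}}.
\]
Step $k$ gives the counting estimate and the bound on $F_s(0)$. It also gives $X([-t,t])\leq At$ for $t\geq s$, which implies $|F_s'|\leq C/s$ on $[-s/2,s/2]$.
\end{proof}

\section{Limit points}
\label{sec:limit}

We write $W^M$ for the rescaled interaction of the previous section, and $W$ again for its limit.

\begin{lem}\label{lem:limit}
The sequence $X_M$ is tight, and each limit point is a Gibbs state for $W$. Along a convergent subsequence, the $R_n^M$ converge locally uniformly to the correlation functions of the limit. These have the form stated in part 1 of Theorem \ref{thm:two}.
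\end{lem}

\begin{proof}
Fix $r\geq1$, and let $Y=X_M([-2r,2r])+\sup_{[-r,r]}|F_{2r}|$. We always have $Y\leq CM$. For $2r\leq s\leq M^{0.94}$, Lemma \ref{lem:local} gives $Y\leq Cs$ except with probability $Ce^{-s^{1.1}}$. Since $0.94\cdot1.1>1$,
\begin{equation}\label{eq:expmom}
\sup_M\E e^{pY}<\infty\quad\text{for every }p.
\end{equation}
In particular, $X_M$ is tight.

Let $\vec u$ range over ordered $n$-tuples of distinct points of $X_M$ in $[-r,r]$. Define
\[
Q_{\vec u}(t)=\int_0^tF_{2r}+\sum_{y\in X_M\setminus\vec u,\ |y|\leq2r}W^M(t-y),\qquad
\Gamma_M(\vec t\,)=\sum_{\vec u}\frac{e^{-\sum_iQ_{\vec u}(t_i)}}{\int_{[-r,r]^n}e^{-\sum_{i<j}W^M(v_j-v_i)-\sum_iQ_{\vec u}(v_i)}\,d\vec v}.
\]
Conditioning on all but $n$ of the particles shows that
\[
R_n^M(\vec t\,)=\E\,\Gamma_M(\vec t\,)\cdot\prod_{i<j}e^{-W^M(t_j-t_i)}\qquad\text{on }[-r,r]^n.
\]
On $[-3r,3r]$, the functions $W^M$ are uniformly bounded below and uniformly bounded in $L^1$. Jensen's inequality in the denominator gives $\Gamma_M\leq Y^ne^{C(1+Y)}$. By \eqref{eq:expmom}, the $R_n^M$ are locally uniformly bounded. So any limit point $X$ is simple and has no fixed atoms.

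The counting estimate of Lemma \ref{lem:local} passes to $X$ for every $s\geq1$, without the term $\eta_Ms$. The supremum there increases with $s$, so these tail bounds imply (G1).

Next, write $F_{2r}$ as $F_s$ plus the force from the points with $2r<|y|\leq s$. By Lemma \ref{lem:local}, $F_s\to0$ in $C([-r,r])$ in probability, as $M\to\infty$ and then $s\to\infty$. Hence, along a subsequence on which $X_M\to X$, the pair $(X_M,F_{2r})$ converges in law to
\[
\Big(X,\ \lim_{s\to\infty}\sum_{y\in X,\ 2r<|y|\leq s}W'(\cdot-y)\Big).
\]
The conditional Gibbs law in $[-r,r]$ and the function $\Gamma_M\in C([-r,r]^n)$ both depend continuously on this pair and on $W^M$, provided no point lies at $\pm r$ or $\pm2r$. Here we use that $e^{-W^M}\to e^{-W}$ locally uniformly on all of $\R$. Continuity of the Gibbs law gives (G2). Continuity of $\Gamma_M$ and \eqref{eq:expmom} give uniform convergence of $\E\,\Gamma_M$ to a continuous function $G_n$.

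By \eqref{eq:expmom}, the limits of the $R_n^M$ are the correlation functions of $X$. The limit of $\Gamma_M(\vec t\,)$ is positive whenever $X([-r,r])\geq n$ and no $t_i$ belongs to $X$. This has positive probability for large $r$, so $G_n>0$.
\end{proof}

\section{Stationarity and rigidity}
\label{sec:rigid}

In this section, $X$ is distributed according to any Gibbs state for $W\in\cW$. For $f\in C_c^\infty$, define
\[
A_f=\sum_{\{x,y\}\subset X}\big(f(x)-f(y)\big)W'(x-y)-\sum_{x\in X}f'(x),\qquad \cD_f=\sum_{x,y\in X}\Big(\frac{f(x)-f(y)}{x-y}\Big)^2.
\]
Sums over pairs $\{x,y\}$ are limits of sums over distinct points in $[-s,s]$. The diagonal terms of $\cD_f$ are $f'(x)^2$.

Let $\phi_t(x)=x+tf(x)$, where $|t|\sup|f'|\leq\frac12$. Changing variables in (G2) gives, for bounded $\Psi$,
\begin{equation}\label{eq:change}
\E\,\Psi(X)=\E\big[\Psi(\phi_tX)e^{-\Delta_t}\big],\qquad
\Delta_t=\sum_{\{x,y\}}\big(W(\phi_tx-\phi_ty)-W(x-y)\big)-\sum_x\log\phi_t'(x).
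\end{equation}
Taylor's formula gives
\begin{equation}\label{eq:taylor}
0\leq\Delta_t-tA_f\leq Ct^2\cD_f.
\end{equation}

\subsection{Stationarity}

The following is the argument of Fr\"ohlich and Pfister \cite{FP}, which is applied to the logarithm in \cite{CL}.

\begin{lem}\label{lem:stat}
Every Gibbs state is stationary with intensity one.
\end{lem}

\begin{proof}
Take $f=\frac1n\sum_{j=n+1}^{2n}\chi_{2^j}$. The difference quotient of $\chi_{2^j}$ at $(x,y)$ is bounded by $C/\max(|x|,|y|)$. It vanishes unless $\min(|x|,|y|)\leq2^{j+1}$ and $\max(|x|,|y|)\geq2^j$. For $j\leq k$, multiply the quotients of $\chi_{2^j}$ and $\chi_{2^k}$, and sum over $x,y\in X$. By (G1), the expected absolute value is at most $C\sum_{m\geq k}2^{j+m}4^{-m}\leq C2^{j-k}$. Thus $\E\cD_f\leq C/n$.

Fix $t\in\R$, and let $n$ be large. By \eqref{eq:change}, $e^{-\Delta_t}$ is the density of the law of $\phi_t^{-1}X$ with respect to that of $X$. By \eqref{eq:taylor},
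\[
\E e^{-\Delta_t/2}+\E e^{-\Delta_{-t}/2}\geq2\,\E e^{-(\Delta_t+\Delta_{-t})/4}\geq2-Ct^2/n.
\]
Each term on the left is at most $1$, so each tends to $1$. The total variation distance between the two laws therefore tends to zero. On any bounded interval, $\phi_t^{-1}X$ agrees with $X-t$ for large $n$. This proves stationarity, and (G1) identifies the intensity.
\end{proof}

\subsection{Rigidity}

Let $\xi=X-dx$, and write $\xi(f)=\int f\,d\xi$. We use $A_f$ as a loop equation, following the idea of \cite{Jo}, and we iterate the resulting estimate, as is done for $\beta$-ensembles in \cite{BEY}.

\begin{lem}\label{lem:rigid}
For every $p<\infty$ and every interval $I$, we have $\|\xi(I)\|_p\leq C_p\log(2+|I|)$.
\end{lem}

\begin{proof}
Suppose that for some $\gamma\in(0,1)$ with $\gamma\neq\frac12$,
\begin{equation}\label{eq:hyp}
\|\xi(I)\|_p\leq C_p(1+|I|)^\gamma\quad\text{for all }I\text{ and }p.
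\end{equation}
This holds initially by (G1) and stationarity. We will improve the exponent. Below, $R\geq1$, and constants are uniform for $f$ in bounded subsets of $\cS$. Integration by parts gives $\|\xi(f_R)\|_p\leq CR^\gamma$.

\emph{Step 1: $A_{f_R}$ is bounded.} The squared difference quotient of $f$ is at most
\[
C(1+\min(|x|,|y|))^{-2}(1+|x-y|)^{-2}.
\]
Summing over squares of side $R$ gives $\|\cD_{f_R}\|_p\leq C$. For $f\in C_c^\infty$ and a small fixed $t>0$, equations \eqref{eq:change} and \eqref{eq:taylor} give $\E\exp(t|A_{f_R}|-Ct^2\cD_{f_R})\leq2$. Hence
\begin{equation}\label{eq:Abound}
\|A_{f_R}\|_p\leq C.
\end{equation}
In particular, $f\mapsto A_f$ extends to a continuous linear map $\cS\to L^p$ which still satisfies \eqref{eq:Abound}.

\emph{Step 2: the quadratic terms.} Write $W'=\sum_{j\geq0}w_j$, where $w_0=\chi W'$ and $w_j=(\chi_{2^j}-\chi_{2^{j-1}})W'$ for $j\geq1$. Each $w_j$ is odd. Define
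\[
q_j(f)=\frac12\iint_{x\neq y}\big(f(x)-f(y)\big)w_j(x-y)\,d\xi(x)\,d\xi(y).
\]
With $\ell=2^j$, we claim that
\begin{equation}\label{eq:q}
\|q_j(f_R)\|_p\leq C\min(\ell,R)^\gamma\ell^{\gamma-1}.
\end{equation}
For $j=0$, the kernel is $O(R^{-1}(1+|x|/R)^{-2})$ and is supported on $|x-y|\leq2$. The claim follows by summing over unit intervals.

For $1<\ell\leq R$, insert a smooth partition of unity in $x$ at scale $\ell$. The $m^{\rm th}$ piece of the kernel is supported in a square of side $C\ell$ around $(m\ell,m\ell)$. Its mixed second derivative is $O(\ell^{-2}R^{-1}(1+|m|\ell/R)^{-2})$. Integrate by parts in both variables, using the primitive of $\xi$ which vanishes at $m\ell$. By \eqref{eq:hyp}, this piece has $L^p$ norm $O(\ell^{2\gamma}R^{-1}(1+|m|\ell/R)^{-2})$. The sum over $m$ is $O(\ell^{2\gamma-1})$.

For $\ell>R$, we have $q_j(f_R)=\int f_R\cdot(w_j*\xi)\,d\xi$. At each point, $w_j*\xi$ and its derivative have $L^{2p}$ norms $O(\ell^{\gamma-1})$ and $O(\ell^{\gamma-2})$. One more integration by parts gives $O(R^\gamma\ell^{\gamma-1})$. This proves \eqref{eq:q}.

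\emph{Step 3: the loop equation.} For $f\in C_c^\infty$, the sharp cutoff in the definition of $A_f$ can be replaced by $\chi_{2^j}(x-y)$, by (G1). Substitute $X=\xi+dx$, and use that the $w_j$ are odd. The result is
\[
A_f=\sum_j\big(q_j(f)-\xi(w_j*f)\big)-\xi(f').
\]
This extends to $f\in\cS$ by \eqref{eq:Abound}, \eqref{eq:q}, and the bound $\|\xi(w_j*f)\|_p\leq C2^{j(\gamma-1)}$. If $f\in\cS_0$, then $\sum_jw_j*f$ converges to $W'*f$ in $\cS$, as one sees from the Fourier transforms.

Given $g\in\cS_0$, define $f=f^{(R)}\in\cS_0$ by
\[
\hat f(\omega)=\frac{\hat g(\omega)}{i\pi\,\sgn(\omega)B(\omega/R)}.
\]
By \eqref{eq:symbol}, these functions are bounded in $\cS$, and $W'*f_R=g_R$. Therefore
\begin{equation}\label{eq:loop}
\xi(g_R)=-A_{f_R}+\sum_jq_j(f_R)-R^{-1}\xi((f')_R).
\end{equation}
With $\theta(R)=1+R^{2\gamma-1}$, we conclude that
\begin{equation}\label{eq:smooth}
\|\xi(g_R)\|_p\leq C\theta(R)\qquad(g\in\cS_0).
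\end{equation}

\emph{Step 4: intervals.} Choose $\varphi\in\cS$ such that $\hat\varphi$ has compact support and equals $1$ near $0$. Let $\Theta(x)=\int_{-\infty}^x\varphi$. Then $g=\Theta-\Theta(\cdot/2)$ belongs to $\cS_0$, and $v=\mathbf 1_{(0,\infty)}-\Theta$ is bounded and rapidly decaying. For $\ell=2^n\leq s<2\ell$,
\[
\mathbf 1_{(0,s]}(x)=v(x)-v(x-s)+\sum_{j=0}^{n-1}\big(g_{2^j}(x)-g_{2^j}(x-s)\big)+\int_0^s\ell^{-1}\varphi_\ell(x-t)\,dt.
\]
We have $\ell^{-1}\varphi_\ell-(2\ell)^{-1}\varphi_{2\ell}=\ell^{-1}(g')_\ell$, and $\|\xi(R^{-1}\varphi_R)\|_p\to0$ as $R\to\infty$. Telescoping and \eqref{eq:smooth} give $\|\xi(\ell^{-1}\varphi_\ell)\|_p\leq C\theta(\ell)/\ell$. By stationarity,
\[
\|\xi((0,s])\|_p\leq C\sum_{j=0}^n\theta(2^j).
\]
If $\gamma>\frac12$, this is \eqref{eq:hyp} with exponent $2\gamma-1$, so $1-\gamma$ has doubled. If the value $\frac12$ occurs, we increase it slightly. After finitely many steps we reach $\gamma<\frac12$. Then $\theta$ is bounded, and the lemma follows.
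\end{proof}

\section{Uniqueness}
\label{sec:unique}

We compare two Gibbs states on a long block of points, after an affine change of variables. The cost of the comparison is much smaller than the number of points, and convexity then forces the gap statistics to agree. This strategy is taken from \cite{As}; see also \cite{EHL}. In place of a transport inequality, we use Maurey's concentration argument \cite{Ma}.

\begin{lem}\label{lem:unique}
Each $W\in\cW$ has at most one Gibbs state.
\end{lem}

\begin{proof}
Let $X$ and $\tilde X$ be independent samples from two Gibbs states. Label the points of each in increasing order, with $x_0$ the first positive point.

\emph{Step 1: good configurations.} Put $h=n^{1/10}$. Call a configuration \emph{good} if
\[
|x_i-i|\leq\max(n,|i|)^{1/10}\quad\text{for all }i\in\Z,\qquad \min(x_1-x_0,\,x_n-x_{n-1})\geq e^{-h}.
\]
The first condition has probability tending to $1$, by Lemma \ref{lem:rigid} with large $p$ and a union bound. So does the condition on $x_1-x_0$. By stationarity, the expected number of gaps in $[0,3m]$ which are shorter than $\exp(-m^{1/10})$ is $o(m)$. Averaging over $n\in[m,2m]$, we find a sequence $n\to\infty$ along which both $X$ and $\tilde X$ are good with probability tending to $1$. We work along this sequence.

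Condition on all points of $X$ except $\vec x=(x_1,\dots,x_{n-1})$. Apply (G2) on the event $x_n<r$, and let $r$ increase. This shows that the conditional law $P$ of $\vec x$ is the Gibbs law on $(x_0,x_n)$ in the convex field $Q$ of the frozen points. Let $H$ be its energy. Define $\tilde P,\tilde Q,\tilde H$ in the same way. With probability tending to $1$, both conditional laws give mass at least $\frac34$ to good configurations. Fix such a pair of exteriors.

\emph{Step 2: comparison.} Let $\alpha$ be the increasing affine map from $(x_0,x_n)$ onto $(\tilde x_0,\tilde x_n)$. Its slope is $a=1+O(h/n)$, and $|\alpha(u)-u|\leq2h$. Let $\cK$ be the set of $\vec x$ for which all $|x_i-i|\leq3h$ and both end gaps are at least $e^{-h}/2$. Then $P(\cK)$ and $\tilde P(\alpha\cK)$ are at least $\frac34$. We claim that $\tilde H\circ\alpha-H$ has oscillation $O(h^3)$ on $\cK$.

For the pair terms, $w(u)=W(au)-W(u)$ satisfies $|w(u)|+|uw'(u)|\leq Ch/n$. Hence
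\[
\sum_{i<j}|w(x_j-x_i)-w(j-i)|\leq\frac{Ch}n\sum_{i<j}\min\Big(1,\frac h{j-i}\Big)\leq Ch^2\log n.
\]
For the fields, put $\psi=\tilde Q\circ\alpha-Q$ and $d(u)=\min(u,n-u)$. Suppose $d(u)\geq10h$. Comparing terms and using $|W''(x)|\leq\Lambda_0x^{-2}$, we see that both $Q'(u)$ and $\tilde Q'(\alpha u)$ are within $Ch/d(u)$ of the symmetric lattice sum $\sum_{j\notin(0,n)}W'(u-j)$. This sum is $O(\log n)$. So $|\psi'(u)|\leq Ch\log n/d(u)$, and the indices with $d(i)\geq20h$ contribute oscillation $O(h^2\log^2n)$ in total.

Each of the $O(h)$ remaining points moves in a range of length $O(h)$ near one end of the block. There are $O(h)$ frozen points within $50h$ of that end. Each contributes oscillation $O(h)$, by \eqref{eq:basic} and the condition on the end gaps. The other frozen points exert a total force $O(\log n)$. So for each remaining index, $Q(x_i)$ and $\tilde Q(\alpha x_i)$ have oscillation $O(h^2)$. This proves the claim. It follows that
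\begin{equation}\label{eq:compare}
P(\mathcal B)\geq\tfrac34e^{-Cn^{0.3}}\tilde P(\alpha\mathcal B)\qquad\text{for all measurable }\mathcal B\subset\cK.
\end{equation}

\emph{Step 3: concentration.} Let $\Psi$ be bounded and Lipschitz on $\R^k$. With $g_i=x_{i+1}-x_i$, put
\[
S(\vec x)=\frac1n\sum_{i=1}^{n-k-1}\Psi(\log g_i,\dots,\log g_{i+k-1}).
\]
Let $\vec z$ be another configuration, with gaps $g_i'$. Every term of $H$ is convex, and $W(x)+\lambda\log x$ is convex for $x>0$. Therefore
\[
H(\vec x)+H(\vec z)-2H\Big(\frac{\vec x+\vec z}2\Big)\geq\lambda\sum_{i=1}^{n-2}\log\frac{(g_i+g_i')^2}{4g_ig_i'}\geq c\sum_{i=1}^{n-2}\min\Big(1,\log^2\frac{g_i}{g_i'}\Big)\geq c'n|S(\vec x)-S(\vec z)|^2.
\]
The Pr\'ekopa--Leindler inequality states that $(\int f_3)^2\geq\int f_1\int f_2$ for nonnegative functions with $f_3(\frac{\vec x+\vec z}2)^2\geq f_1(\vec x)f_2(\vec z)$. It gives $P(S\leq t)P(S\geq t+\eta)\leq e^{-c'n\eta^2}$ for all $t\in\R$ and $\eta>0$. If $m$ is a median of $S$ under $P$, we obtain
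\begin{equation}\label{eq:conc}
P(|S-m|\geq\eta)\leq4e^{-c'n\eta^2}.
\end{equation}
The same holds for $\tilde P$, with a median $\tilde m$.

\emph{Step 4: conclusion.} Fix $\eta>0$, and let $\mathcal B=\{\vec x\in\cK:|S(\alpha\vec x)-\tilde m|<\eta\}$. For large $n$, we have $\tilde P(\alpha\mathcal B)\geq\frac12$. By \eqref{eq:compare} and \eqref{eq:conc}, $\mathcal B$ contains a point with $|S(\vec x)-m|<\eta$. Since $|S(\alpha\vec x)-S(\vec x)|\leq C|\log a|$, we get $|m-\tilde m|\leq2\eta+o(1)$. Thus $S(X)-S(\tilde X)\to0$ in probability, and hence in mean.

On good configurations, changing the range of summation in $S$ to $\{i:x_i\in[0,n]\}$ changes $S$ by $o(1)$. So $\E S(X)$ converges to the expectation of $\Psi(\log g_0,\dots,\log g_{k-1})$ under the Palm measure of $X$, and likewise for $\tilde X$. The gaps form a stationary sequence under each Palm measure. Since $k$ and $\Psi$ are arbitrary, the two Palm measures agree. Both processes are stationary with intensity one, so they have the same law.
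\end{proof}

\subsection{Proof of Theorems \ref{thm:gibbs} and \ref{thm:univ}}

Given $W\in\cW$, take the circular ensemble with $U=0$ and $W_M(x)=W(Mx/2\pi)$. By compactness, $W_M$ converges along a subsequence. Lemma \ref{lem:limit} then produces a Gibbs state for $W$. It is unique by Lemma \ref{lem:unique} and stationary by Lemma \ref{lem:stat}. Lemma \ref{lem:limit} now gives Theorem \ref{thm:univ} and part 1 of Theorem \ref{thm:two}.

By a subsequence argument, the circular ensembles just described converge to $\Sine[W]$ along the full sequence. For $W=-\beta\log|x|$, they are the circular $\beta$-ensembles, whose limit is $\Sine_\beta$ \cite{KS,Na}.

For continuity, let $W^{(j)}\to W$. Choose $M_j$ increasing so quickly that the circular ensemble for $W^{(j)}$ with $M_j$ points is within $1/j$ of $\Sine[W^{(j)}]$. Here we use a metric for convergence in law together with locally uniform convergence of all correlation functions. By Theorem \ref{thm:univ} and compactness, these ensembles converge to $\Sine[W]$. Hence so does $\Sine[W^{(j)}]$.

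For injectivity, note that a Gibbs state determines its conditional densities in (G2). When $N\geq2$, the mixed derivative $\partial_{x_1}\partial_{x_2}$ of the logarithm of such a density is $W''(x_2-x_1)$. Letting $r\to\infty$, we recover $W''$, and hence $W$. \qed

\section{Large-scale fluctuations}
\label{sec:fluct}

We now prove part 2 of Theorem \ref{thm:two}. By Lemma \ref{lem:rigid}, the estimates of Section \ref{sec:rigid} hold with $\gamma=\frac14$.

Let $\Sigma$ be the spectral measure of $X$, defined by $\operatorname{Var}\xi(g)=\int|\hat g|^2\,d\Sigma$. As for any stationary point process with locally finite second moments, $\Sigma([-T,T])\leq CT$ for $T\geq1$. Lemma \ref{lem:rigid} gives $\Sigma(\{0\})=0$. The bound \eqref{eq:smooth} shows that the shell $1\leq R|\omega|\leq2$ has mass $O(R^{-2})$. Thus
\begin{equation}\label{eq:spec}
\Sigma([-T,T])\leq C\min(T,T^2)\qquad(T>0).
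\end{equation}

\subsection{Linear statistics}

First let $g\in\cS_0$. By \eqref{eq:symbol}, $B(\omega/R)\to b_\infty$. Since the derivatives are bounded, the convergence is smooth on compact subsets of $\R\setminus\{0\}$. So $f^{(R)}$ converges in $\cS$ to the function $f$ with $\hat f=\hat g/(i\pi b_\infty\sgn)$.

For fixed $j$, Taylor expansion gives, in $L^2$,
\[
q_j(f_R)=\frac1R\sum_{m\in\Z}f'(m/R)Z_m+O(1/R),\qquad Z_m=\frac12\iint_{x\in(m,m+1],\ y\neq x}(x-y)w_j(x-y)\,d\xi\,d\xi.
\]
The sequence $(Z_m)$ is stationary and square integrable. By the mean ergodic theorem, the weighted average converges in $L^2$ to $\int f'$ times an invariant random variable. This limit is zero. By \eqref{eq:q}, we may sum over $j$, and \eqref{eq:loop} becomes
\begin{equation}\label{eq:linear}
\|\xi(g_R)+A_{f_R}\|_2\to0.
\end{equation}

We identify the limit of $A_{f_R}$ by integration by parts, in the spirit of \cite{LLW}. For $u,v\in C_c^\infty$, put
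\[
\cH(u,v)=\sum_{\{x,y\}\subset X}W''(x-y)\big(u(x)-u(y)\big)\big(v(x)-v(y)\big)+\sum_{x\in X}u'(x)v'(x).
\]
The derivative of $A_v$ along the deformation $x\mapsto x+tu(x)$ is $\cH(u,v)+A_{uv'}$. Differentiate \eqref{eq:change} at $t=0$, conditionally on the exterior of a large interval. This gives $\E A_u=0$ and
\begin{equation}\label{eq:ibp}
\E[A_uA_v]=\E\cH(u,v),\qquad \E\big[A_ue^{izA_u}\big]=iz\,\E\big[(\cH(u,u)+A_{uu'})e^{izA_u}\big]\quad(z\in\R).
\end{equation}
Apply this to $u_R$. By \eqref{eq:Abound}, $A_{u_R(u_R)'}$ is $O(1/R)$ in $L^1$. In $\cH(u_R,u_R)$, pairs at bounded distance and the one-point terms contribute $O(1/R)$ in expectation. For the other pairs, $(x-y)^2W''(x-y)$ is close to $b_\infty$. Also $X(RI)/R\to|I|$ in $L^2$ for each $I$. Using the bound on difference quotients from the proof of Lemma \ref{lem:rigid} for domination, we get, in $L^1$,
\[
\cH(u_R,u_R)\to\kappa(u):=\frac{b_\infty}2\iint\Big(\frac{u(x)-u(y)}{x-y}\Big)^2dx\,dy=\frac{b_\infty}2\int|\omega||\hat u|^2\,d\omega.
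\]
By \eqref{eq:ibp}, the characteristic function $\Phi_R$ of $A_{u_R}$ satisfies $\Phi_R'(z)=-\kappa(u)z\Phi_R(z)+o(1)$ locally uniformly. So $A_{u_R}$ converges in law to a centered Gaussian of variance $\kappa(u)$. By \eqref{eq:Abound}, the variances converge too, and both statements extend to $u\in\cS$.

Since $\kappa(f)=\sigma^2(g)$, equation \eqref{eq:linear} proves the Gaussian limit for $g\in\cS_0$, with convergence of variances. For general $g\in\cS$, \eqref{eq:spec} gives
\[
\operatorname{Var}\xi(g_R)\leq C\sum_{j\in\Z}4^j\sup_{2^j\leq|\omega|\leq2^{j+1}}|\hat g(\omega)|^2.
\]
So we can approximate $g$ by elements of $\cS_0$, uniformly in $R$.

\subsection{The number variance}

Let $u\in C_c^\infty$, and let $s/R$ be large. Then $u_R$ and $u_R(\cdot-s)$ have disjoint supports, and $\E\cH(u_R,u_R(\cdot-s))=O(R^2/s^2)$. Approximate $f$ by such a function $u$. From \eqref{eq:Abound}, \eqref{eq:linear}, \eqref{eq:ibp}, and stationarity, we obtain for $g\in\cS_0$ that
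\begin{equation}\label{eq:decor}
\operatorname{Var}\xi\big(g_R-g_R(\cdot-s)\big)\to2\sigma^2(g)\qquad\text{as }R\to\infty\text{ and }s/R\to\infty.
\end{equation}
Choose a real even smooth $\psi$, supported in $\frac12\leq|\omega|\leq2$, with $\sum_{j\in\Z}\psi(2^j\omega)^2=1$ for $\omega\neq0$. Let $\hat g=\psi/(i\omega)$. Then $\int\psi^2/|\omega|=2\log2$, so $\sigma^2(g)=\log2/(\pi^2b_\infty)$. The spectral representation gives
\[
\operatorname{Var}X([0,s])=\sum_{j\in\Z}\operatorname{Var}\xi\big(g_{2^j}-g_{2^j}(\cdot-s)\big).
\]
By \eqref{eq:spec}, the $j^{\rm th}$ term is at most $C\min(2^j,1,s^24^{-j})$. The terms outside $0\leq j\leq\log_2s$ therefore sum to $O(1)$. By \eqref{eq:decor}, the others sum to $(2\sigma^2(g)+o(1))\log_2s$. This completes the proof of Theorem \ref{thm:two}. \qed

\section{Circular partition functions}
\label{sec:circ}

Finally, consider the circular ensemble with $U=0$, and define
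\[
Z_M^\circ(\vec y)=\int_{[0,2\pi)^M}\prod_{n<m}\prod_{j,k}\Big|2\sin\frac{x_m-x_n+i(y_j-y_k)}2\Big|^{\beta L_jL_k}\prod_m\frac{dx_m}{2\pi}.
\]
For $\beta=1$ and integer charges, this is the Hyperpfaffian of \cite[Section 9.1]{Wo} up to an elementary factor. Dyson's integral \cite{Fo} gives $Z_M^\circ(0)=\Gamma(1+M\beta_+/2)/\Gamma(1+\beta_+/2)^M$.

\begin{cor}[Critical Free Energy]
Fix $\vec y\in\R^K$. Put
\[
u(x)=\frac\beta2\sum_{j,k}L_jL_k\log\Big(1+\frac{(y_j-y_k)^2}{x^2}\Big),\qquad W^{(t)}=-\beta_+\log|x|-tu\quad(0\leq t\leq1).
\]
Then
\[
\lim_{M\to\infty}\frac1M\log\frac{Z_M^\circ(2\pi\vec y/M)}{Z_M^\circ(0)}=\int_0^1\int_0^\infty u(x)\,R_2^{W^{(t)}}(0,x)\,dx\,dt<\infty.
\]
\end{cor}

\begin{proof}
Each $W^{(t)}$ is a convex combination of $-\beta_+\log|x|$ and $W_{\vec y}$, so it is admissible. Let $R_2^{M,t}$ be the pair correlation of the circular ensemble whose rescaled interaction is $W^{(t)}$. Differentiate the logarithm of its partition function in $t$, and use rotation invariance. The expression on the left, before the limit, becomes
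\[
\int_0^1\int_0^{M/2}u_M(x)R_2^{M,t}(0,x)\,dx\,dt,\qquad u_M(x)=\frac\beta2\sum_{j,k}L_jL_k\log\Big(1+\frac{\sinh^2(\pi(y_j-y_k)/M)}{\sin^2(\pi x/M)}\Big).
\]
We have $u_M\to u$ and $0\leq u_M(x)\leq C\log(1+C/x^2)$. By the proof of Lemma \ref{lem:limit}, $R_2^{M,t}(0,x)\leq C$ for $0\leq x\leq1$. By rotation invariance, Cauchy--Schwarz, and \eqref{eq:expmom}, its integral over any unit interval is at most $C$. These bounds are uniform in $t$, because Lemma \ref{lem:limit} applies to a subsequence of any sequence $(M,t_M)$. Theorem \ref{thm:univ} and dominated convergence finish the proof.
\end{proof}

\end{document}
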